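# OPTIMAL ORDERING OF THE PAHSS AND PTS HALF-STEPS FOR NONSINGULAR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** The PAHSS-PTS method for symmetric nonsingular saddle point problems alternates a Hermitian half-step with a triangular one. We ask whether alternation is the right order. Suppose that any order is allowed, that a share at least $\delta$ of the half-steps must be Hermitian, and that the positive parameters are tuned once and then held fixed. We measure the asymptotic rate in exact arithmetic, in the worst case over problems whose preconditioned Schur complement has condition number at most $\kappa$. The best order then needs
$$\Theta\Big(\min\Big\{\sqrt\kappa+\delta\kappa,\ \sqrt{\kappa\log\kappa}+\delta^2\log^2(e/\delta)\,\kappa\Big\}\Big)$$
half-steps per digit. Regular alternation with share $\delta$ needs $\Theta(\sqrt\kappa+\delta\kappa)$ and is, up to a constant factor, the worst order with that share. For $\kappa\to\infty$ and $\delta=o(\sqrt{\log\kappa/\kappa})$ we also find the exact leading constant of the optimal count.

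**Keywords** Saddle point problems, PAHSS-PTS splitting, ordering of half-steps, optimal convergence rate, harmonic measure.

**MSC(2010)** 65F10, 65F08, 31A15.

## 1. Introduction

We are concerned with the linear system
$$\begin{pmatrix}A&B\\B^\top&O\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\tag{1.1}$$
in which $A\in R^{m\times m}$ is symmetric positive definite and $B\in R^{m\times n}$ has rank $n$. Such systems come from incompressible flow, mixed finite elements and constrained least squares; see [4]. Given a symmetric positive definite $Q\in R^{n\times n}$, we put $G=Q^{-1}B^\top A^{-1}B$ and let $\kappa\ge2$ be a bound for the ratio of the extreme eigenvalues of $G$.

Splitting iterations for (1.1) include the preconditioned and accelerated Hermitian and skew-Hermitian splitting methods [1, 2] and the GSOR method. Bai, Parlett and Wang [3] showed that the optimal convergence factor of GSOR is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Li and Ma [10] joined the two families. Their PAHSS-PTS method takes a Hermitian half-step, which is of Jacobi type, and then a triangular half-step, which is of GSOR type. Both half-steps use the same shift matrix.

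The two types of update have also been compared in optimization. For strongly convex-strongly concave games, Zhang et al. [14] proved that alternating gradient descent-ascent is locally quadratically faster than the simultaneous version, and Lee et al. [9] obtained a global separation. Gürbüzbalaban et al. [7] showed that the heavy-ball method loses its acceleration if every gradient has a fixed delay. In these results all steps are of one type. We know of no work that finds the best rate for a prescribed mixture.

In this paper we prescribe the share $\delta$ of Hermitian half-steps and optimize over the order and the fixed parameters. We obtain three results on the worst-case number of half-steps per factor $e$ of error reduction.

- The optimal number has the order displayed in the abstract, uniformly in $\delta$ and $\kappa$ (Theorem 3.1). In particular, it stays at $\sqrt{\kappa\log\kappa}$ while $\delta$ grows from $(\log\kappa/\kappa)^{1/2}$ to $\kappa^{-1/4}(\log\kappa)^{-3/4}$.
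- Every order with share $\delta$ can be tuned to need $O(\sqrt\kappa+\delta\kappa)$, and regular alternation can do no better (Theorem 3.2).
- If $\kappa\to\infty$ and $\delta=o(\sqrt{\log\kappa/\kappa})$, the optimal number is asymptotic to $1/\gamma_*$, where $\gamma_*(\gamma_*+\delta\log5)=4/\kappa$ (Theorem 3.3). Putting $\delta=0$ in this formula gives the leading term of the optimum in [3].

The improved orders group the Hermitian half-steps into bursts. The idea of using long unstable steps and repairing them with short ones goes back to Young [13] and is developed for gradient methods in [6, 8, 11]. Here only two step lengths are available, and the spacing inside a burst acts as a second momentum parameter. Potential theory is a standard source of lower bounds for matrix iterations [5]. We combine it with a positivity property of the half-steps, which makes the bounds sensitive to $\delta$.

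Section 2 defines the methods, and Section 3 contains the analysis. Examples are given in Section 4 and conclusions in Section 5.

## 2. The scheduled PAHSS-PTS methods

Write (1.1) as $\widehat Az=b$ with $z=(x^\top,y^\top)^\top$ and $b=(f^\top,-g^\top)^\top$. For $\omega,\tau,\theta>0$, let
$$\widehat A=\begin{pmatrix}A&B\\-B^\top&O\end{pmatrix},\quad \Lambda=\begin{pmatrix}\omega A&O\\O&\tau\theta Q\end{pmatrix},\quad J=\begin{pmatrix}A&O\\O&O\end{pmatrix},\quad M=\begin{pmatrix}A&B\\O&\theta Q\end{pmatrix}.$$
The factor $\theta$ is the scaling of $Q$ used in the experiments of [10]. The Hermitian half-step $\mathsf H$ adds $(\Lambda+J)^{-1}(b-\widehat Az)$ to $z$, and the triangular half-step $\mathsf T$ adds $(\Lambda+M)^{-1}(b-\widehat Az)$. Set
$$\eta=\frac1{1+\omega},\qquad q=1-\eta,\qquad\alpha=\frac1{\theta\tau},\qquad\beta=\frac1{\theta(1+\tau)}.$$
These parameters range exactly over $0<\eta<1$ and $0<\beta<\alpha$, and the half-steps become
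$$\begin{aligned}\mathsf H:&\quad x^+=qx+\eta A^{-1}(f-By),&&y^+=y+\alpha Q^{-1}(B^\top x-g),\\ \mathsf T:&\quad y^+=y+\beta Q^{-1}(B^\top x-g),&&x^+=qx+\eta A^{-1}(f-By^+).\end{aligned}$$

**The scheduled method.** Choose the parameters and a finite word $w$ in the letters $\mathsf H,\mathsf T$, called the *schedule*. Carry out the half-steps in the order given by $w$, and repeat.

We denote the length of $w$ by $\ell$, and call the proportion of letters $\mathsf H$ its *share*. The *regular schedule* of period $p$ is one $\mathsf H$ followed by $p-1$ letters $\mathsf T$. The method of [10] is the case $p=2$.

Since $\theta$ is free, we may assume that the eigenvalues of $G$ lie in $[1,\kappa]$. If $G\hat y=\mu\hat y$, the errors $(-rA^{-1}B\hat y,\,s\hat y)$ form an invariant plane. On it the half-steps act on $(r,s)^\top$ by
$$H(\mu)=\begin{pmatrix}q&\eta\\-u&1\end{pmatrix},\qquad T(\mu)=\begin{pmatrix}q-\eta v&\eta\\-v&1\end{pmatrix},\qquad u=\alpha\mu,\quad v=\beta\mu.\tag{2.1}$$
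We have $\det H=q+\eta u$ and $\det T=q$. The error space is the direct sum of $n$ such planes and of $\ker B^\top\times\{0\}$, on which both half-steps multiply by $q$.

Let $W(\mu)$ be the product of the matrices (2.1) along $w$, and let $\rho$ denote the spectral radius. The worst-case asymptotic rate per half-step is
$$\gamma=\min\Big\{-\log q,\ -\max_{1\le\mu\le\kappa}\varphi(\mu)\Big\},\qquad\varphi(\mu)=\frac1\ell\log\rho(W(\mu)).$$
We study the quantities
$$N(w,\kappa)=\Big(\sup_{\omega,\tau,\theta>0}\gamma\Big)^{-1},\qquad N_*(\delta,\kappa)=\inf\{N(w,\kappa):\ w\text{ has share at least }\delta\}.$$

**Burst schedules.** Let $p\ge1$, $\delta p<1$ and $k=\lceil\delta\ell\rceil$, with $\ell$ large. Run $k$ periods of the regular schedule of period $p$, and then $\ell-kp$ triangular half-steps.

This schedule has share at least $\delta$, and $W=T^{\ell-kp}C^k$ with $C=T^{p-1}H$. By the Schur form, $\|Y^k\|\le c\,(k+1)\rho(Y)^k$ for $Y$ in any compact set of invertible $2\times2$ matrices. Hence, for fixed parameters and $\ell\to\infty$, we have uniformly on $[1,\kappa]$
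$$\varphi(\mu)\le E(\mu)+o(1),\qquad E(\mu)=\delta\log\rho(C)+(1-\delta p)\log\rho(T).\tag{2.2}$$

## 3. Convergence analysis of the scheduled PAHSS-PTS methods

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute positive constants. We begin with three classical facts.

**Lemma 3.1** ([12]).

(a) (Bernstein) *If a polynomial of degree at most $k$ has modulus at most $1$ on $[-1,1]$, then its modulus at a real point $a$ with $|a|\ge1$ is at most $\exp(k\operatorname{arccosh}|a|)$.*

(b) (Vesentini) *If a matrix depends holomorphically on $\mu$, the logarithm of its spectral radius is subharmonic.*

(c) (Two-constant theorem) *Let $D$ be a disc with a radial slit that reaches the boundary circle, and let $\varpi(\mu)\in(0,1)$ be the harmonic measure of the circle at $\mu\in D$. If $\psi$ is subharmonic near $\overline D$, with $\psi\le c_1$ on the circle and $\psi\le c_2$ on the slit, then $\psi\le c_1\varpi+c_2(1-\varpi)$ in $D$.*

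In Lemmas 3.2–3.4, the schedule is arbitrary and has share exactly $\delta$. We put $F(t)=\varphi(-t)$ for $t\ge0$.

**Lemma 3.2.** *The function $F$ is nondecreasing, $F(0)=0$, and $\varphi(\mu)\le F(|\mu|)$ for all complex $\mu$. Moreover,*
$$F(t)\le(\beta+\delta\alpha)t,\tag{3.1}$$
$$F(16t)\le F(t)+3\delta+15\beta t,\tag{3.2}$$
$$2F(t)\ge\delta\log(1+\eta\alpha t)+(1-\delta)\log(1+\eta\beta t),\tag{3.3}$$
$$F(t)\ge(1-\delta)\log(1+\eta\beta t).\tag{3.4}$$

**Proof.** The entries of $W(-t)$ are polynomials in $t$ with nonnegative coefficients, and the rows of $W(0)$ sum to $1$. The first three assertions follow.

Run the schedule at $\mu=-t$ from $(r_0,s_0)=(1,1)$, and put $s_{-1}=1$. Let $c_k=\alpha$ if the half-step from $k$ to $k+1$ is $\mathsf H$, and $c_k=\beta$ otherwise. Then
$$s_{k+1}=s_k+c_ktr_k,\qquad r_{k+1}=\begin{cases}qr_k+\eta s_k&\text{for }\mathsf H,\\qr_k+\eta s_{k+1}&\text{for }\mathsf T.\end{cases}\tag{3.5}$$
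By induction, $\eta s_{k-1}\le r_k\le s_k\le s_{k+1}$. Thus $\|W(-t)^j\|_\infty=s_{j\ell}$, and $F(t)=\lim k^{-1}\log s_k$. We also obtain
$$(1+\eta c_kt)s_{k-1}\le s_{k+1}\le(1+c_kt)s_k.$$
Multiplying over $k$ gives (3.1) and (3.3). If state $k$ was produced by $\mathsf T$, then $r_k\ge\eta s_k$, so $s_{k+1}\ge(1+\eta\beta t)s_k$. This gives (3.4).

Finally, let $a=(r,s)^\top$ with $0\le r\le s$. Componentwise, $H(-16t)a\le16H(-t)a$ and
$$T(-16t)a=T(-t)a+15\beta t\,r\,(\eta,1)^\top\le(1+15\beta t)T(-t)a.$$
Apply these inequalities along the trajectory (3.5). Since the matrices are nonnegative and $\log16<3$, we get (3.2). □

**Lemma 3.3.** *Suppose $\gamma>0$, and put $\Phi=F+\gamma$. For $t\ge0$,*
$$\Phi(t)\le\operatorname{arccosh}\frac{\kappa+1+2t}{\kappa-1};\qquad\text{in particular,}\quad\gamma\le\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.\tag{3.6}$$
*If $t+2<t'\le\kappa$, then*
$$\Phi(t)\le\frac4\pi\sqrt{\frac{1+t}{t'-1}}\ \Phi(t').\tag{3.7}$$

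**Proof.** The polynomial $\operatorname{tr}W(\mu)^j$ has degree at most $j\ell$ and modulus at most $2e^{-\gamma j\ell}$ on $[1,\kappa]$. Since $\rho(W)=\limsup_j|\operatorname{tr}W^j|^{1/j}$, Lemma 3.1(a) gives (3.6).

The function $\varphi+\gamma$ is subharmonic by Lemma 3.1(b). It is at most $\Phi(t')$ on the circle $|\mu-1|=t'-1$, and at most $0$ on the slit $[1,t']$. The map $\zeta=\sqrt{(1-\mu)/(t'-1)}$ sends the slit disc onto the right half of the unit disc, so $\varpi=\frac4\pi\operatorname{Re}\arctan\zeta$. Lemma 3.1(c) at $\mu=-t$ gives (3.7). □

Inequality (3.7) forces $\Phi$ to grow at least like $\sqrt t$, whereas by (3.2) the Hermitian half-steps supply only logarithmic growth. This restricts the parameters.

**Lemma 3.4.** *Suppose $\gamma>0$ and $\kappa\ge10^4$. Put $X=\eta\alpha\kappa$ and $t_0=\delta\eta\kappa/600$. Then*
$$\gamma\le16(\beta+\delta\alpha),\qquad\eta\beta\kappa\le36,\tag{3.8}$$
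$$2\gamma+\delta\log(1+X)\le-\log q,\qquad\eta\ge\tfrac12\min\{1,\delta\log(1+X)\},\tag{3.9}$$
$$\gamma\lesssim\sqrt{\frac\delta{\eta\kappa}}+\frac1{\eta\kappa}.\tag{3.10}$$
*If also $\delta\sqrt\kappa\ge100$, then either $\gamma\le128/(\delta\kappa)$, or*
$$X>1,\qquad\eta\ge\frac\delta4,\qquad\beta\le\frac{144}{\delta\kappa},\qquad F(t_0)\le4\delta.\tag{3.11}$$

**Proof.** Let $1\le t\le\kappa/16$. Since $\frac4\pi\sqrt{2/15}<\frac12$, (3.7) gives $2\Phi(t)\le\Phi(16t)$. At $t=1$ this implies $\gamma\le F(16)$, and (3.1) gives the first part of (3.8). Combining the same inequality with (3.2), we get
$$\Phi(t)\le3\delta+15\beta t\qquad(1\le t\le\kappa/16).\tag{3.12}$$
Since $\alpha>\beta$, (3.3) and (3.6) at $t=\kappa$ give $\log(1+\eta\beta\kappa)\le2\operatorname{arccosh}3.001<\log37$. This is the second part of (3.8).

Next, $q^\ell(1+X)^{\delta\ell}\le\det W(\kappa)\le e^{-2\gamma\ell}$, and $-\log q\le2\eta$ for $\eta\le\frac12$. This proves (3.9).

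Take $t=0$ and $t'=\max\{3,t_0\}$ in (3.7). With (3.12), this gives $\gamma\lesssim\delta/\sqrt{t'}+\beta\sqrt{t'}$, and (3.10) follows from (3.8).

Now let $\delta\sqrt\kappa\ge100$. If $X\le1$, then (3.9) gives $\eta\ge\delta X/4$, that is, $\alpha\le4/(\delta\kappa)$. Hence $\gamma\le32\alpha\le128/(\delta\kappa)$. If $X>1$, then (3.9) gives $\eta\ge\delta/4$, so $4<t_0\le\kappa/16$. The rest of (3.11) follows from (3.8) and (3.12). □

We turn to upper bounds. Let $\lambda_\pm$ be the eigenvalues of $T(\mu)$, and put $U_k=\sum_{j=0}^{k-1}\lambda_+^j\lambda_-^{k-1-j}$. From (2.1),
$$\lambda_+\lambda_-=q,\qquad(1-\lambda_+)(1-\lambda_-)=\eta v,\qquad(1-\lambda_+)+(1-\lambda_-)=\eta(1+v).\tag{3.13}$$

**Lemma 3.5.** *If $0<\eta v\le1$, then $\log\rho(T)\le-\frac12\min\{\eta,v\}$. If also $v\le\eta$, then $|1-\lambda_\pm|\le2\eta$.*

**Proof.** Nonreal eigenvalues satisfy $|\lambda_\pm|=\sqrt q\le e^{-\eta/2}$ and $|1-\lambda_\pm|=\sqrt{\eta v}$. Real eigenvalues are positive, because $\operatorname{tr}T\ge q>0$ and $\det T>0$. For them, (3.13) gives $v/(1+v)\le1-\lambda_\pm\le\eta(1+v)$. □

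**Lemma 3.6.** *Every schedule $w$ with share $\delta$ satisfies $N(w,\kappa)\lesssim\sqrt\kappa+\delta\kappa$. This bound is achieved with $\tau\ge1$.*

**Proof.** The rate is continuous in $\alpha$, and $\tau\to\infty$ as $\alpha\downarrow\beta$. It therefore suffices to treat the limit $\alpha=\beta$. Put
$$c=\frac1{1600},\qquad\eta=c\max\{\delta,\kappa^{-1/2}\},\qquad\beta=\frac{c^2}{\eta\kappa}\le\eta.$$
Fix $\mu\in[1,\kappa]$, and let $\sigma=\sqrt{\eta v}\le c$ and $d=\frac12\min\{\eta,\sigma^2/\eta\}\ge\beta/2$. After conjugation by $\operatorname{diag}(\sigma/\eta,1)$,
$$T=\begin{pmatrix}q-\sigma^2&\sigma\\-\sigma&1\end{pmatrix},\qquad H=T+\begin{pmatrix}\sigma^2&0\\0&0\end{pmatrix}.$$
The Schur form and Lemma 3.5 give $\|T^k\|_2\le e^{-dk}+(\eta+2\sigma)|U_k|$. Also $(\lambda_+-\lambda_-)^2=(\eta+\sigma^2)^2-4\sigma^2$.

If $\sigma\ge\eta$ or $\sigma\le\eta/4$, then $|\lambda_+-\lambda_-|\ge(\eta+2\sigma)/3$, and we use $|U_k|\le2e^{-dk}/|\lambda_+-\lambda_-|$. Otherwise $\eta+2\sigma\le96d$, and we use $|U_k|\le ke^{-d(k-1)}$. In both cases $\|T^k\|_2\le100e^{-dk/2}$.

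The norm $\|a\|_*=\sup_{k\ge0}e^{dk/2}\|T^ka\|_2$ thus lies between $\|a\|_2$ and $100\|a\|_2$. In this norm,
$$\|T\|_*\le e^{-d/2},\qquad\|H\|_*\le e^{-d/2}+100\sigma^2\le e^{-d/2+200\sigma^2}.$$
Since $\delta\sigma^2\le c\eta$ and $\delta\eta\le c$, we have $200\delta\sigma^2\le d/4$. So $\varphi(\mu)\le-d/4\le-\beta/8$. Finally, $-\log q\ge\beta$ and $\beta=c/\max\{\delta\kappa,\sqrt\kappa\}$. □

**Lemma 3.7.** *Let $p\ge2$, $\chi=\eta p\le\frac14$ and $\xi=\chi u$. Suppose $0<\eta v\le1$ and $v\le u/8$. Then $C=T^{p-1}H$ has the following properties.*

(a) *If $\xi\ge\frac12$, then $\log\rho(C)\le4\log(1+\xi)$.*

(b) *If $\xi\le\frac12$ and $v\le\eta$, then $\log\rho(C)\le\xi-\frac19\min\{\chi,u\}$.*

**Proof.** Since $T^k=U_kT-qU_{k-1}I$, the first row of $T^k$ is $(U_{k+1}-U_k,\ \eta U_k)$. The matrix $H-T$ has first column $(\eta v,\,v-u)^\top$ and second column zero. Therefore
$$\operatorname{tr}C=\operatorname{tr}T^p-\Delta,\qquad\Delta=\eta uU_{p-1}-\eta vU_p,\qquad\det C=q^{p-1}(q+\eta u).\tag{3.14}$$
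By Lemma 3.5, $|\lambda_\pm|\le1$ and $|U_k|\le k$.

(a) We have $\rho(C)\le\max\{|\operatorname{tr}C|,\sqrt{\det C}\}\le2(1+\xi)\le(1+\xi)^4$.

(b) By Lemma 3.5, a product of at most $p$ factors $\lambda_\pm$ differs from $1$ by at most $2\eta p\le\frac12$. Hence $\operatorname{tr}T^p\ge1$, and $k/2\le U_k\le k$ for $k\le p$. It follows that $\xi/8\le\Delta\le\xi$ and $0<\operatorname{tr}C<2$.

If the eigenvalues $\nu_1,\nu_2$ of $C$ are nonreal, then $\log\rho(C)=\frac12\log\det C\le-\chi/2+\xi$. If they are real, they are positive, and
$$P:=(1-\nu_1)(1-\nu_2)\ge\det(I-T^p)+\Delta\ge\xi/8,$$
$$0<(1-\nu_1)+(1-\nu_2)=P+1-\det C\le P+\chi.$$
Thus $1-\nu_i\ge P/(P+\chi)\ge u/(u+8)\ge\frac19\min\{1,u\}$. □

**Theorem 3.1.** *Let $\kappa\ge2$, $0<\delta\le1$ and $L=\log(e/\delta)$. Then*
$$N_*(\delta,\kappa)\asymp\Psi(\delta,\kappa):=\min\Big\{\sqrt\kappa+\delta\kappa,\ \sqrt{\kappa\log\kappa}+\delta^2L^2\kappa\Big\}.$$

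**Proof.** *Lower bound.* The function $\delta L$ is increasing and at most $1$ on $(0,1]$. So $\Psi$ increases with $\delta$, and it suffices to prove $1/\gamma\gtrsim\Psi$ for a schedule with share exactly $\delta$ and rate $\gamma>0$.

If $\delta\sqrt\kappa<100$, this follows from (3.6). Otherwise $\Psi\le2\delta\kappa$, and by Lemma 3.4 we may assume (3.11). If $\alpha\le1/(\delta^2\kappa)$, then (3.8) gives $\gamma\lesssim1/(\delta\kappa)$, as required.

In the remaining case $X>\max\{1,1/(4\delta)\}$, so $(1+X)^4\ge16X>e/\delta$. By (3.9),
$$\eta\ge\delta L/8.$$
Since $\delta\eta\kappa\ge1$, (3.10) now gives $\gamma\lesssim(\kappa L)^{-1/2}$. Also, (3.3) and $F(t_0)\le4\delta$ give $\eta\alpha t_0\le e^8$, that is, $\delta\alpha\lesssim1/(\eta^2\kappa)$. By (3.8), $\gamma\lesssim1/(\eta^2\kappa)$. Together,
$$1/\gamma\gtrsim\sqrt{\kappa L}+\delta^2L^2\kappa.$$
If $\delta\le\kappa^{-1/8}$, then $L\ge\frac18\log\kappa$. If not, then $\delta^2L^2\kappa\ge\kappa^{3/4}\ge\sqrt{\kappa\log\kappa}$. In both cases $1/\gamma\gtrsim\Psi$.

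*Upper bound.* Lemma 3.6, applied to a schedule with share between $\delta$ and $2\delta$, gives $N_*\lesssim\sqrt\kappa+\delta\kappa$. If $\delta^2\kappa<1$ or $\delta L>2^{-10}$, this quantity is $\lesssim\Psi$. So assume $\delta^2\kappa\ge1$ and $\delta L\le2^{-10}$. We use a burst schedule with
$$\eta=64\delta L,\qquad\chi_0=(\delta\eta\kappa)^{-1/2},\qquad p=\max\{2,\lceil\chi_0/\eta\rceil\},$$
$$\chi=\eta p,\qquad\beta=\frac1{\eta\kappa},\qquad\alpha=\frac\beta{32\delta\chi}.\tag{3.15}$$
Then $\eta\le\frac1{16}$ and $\chi_0\le\frac18$, so $\chi_0\le\chi\le\chi_0+2\eta\le\frac14$ and $\delta p\le\frac1{256}$. For $\mu\in[1,\kappa]$ we have $\eta v\le1$ and $v=32\delta\xi\le u/8$. By Lemma 3.5, the function in (2.2) satisfies
$$E(\mu)\le\delta\log\rho(C)-\tfrac14\min\{\eta,v\}.$$

If $\xi\le\frac12$, then $v\le16\delta\le\eta$. Lemma 3.7(b), together with $\delta\xi=v/32$ and $u\ge\alpha$, gives
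$$E(\mu)\le-\gamma_0,\qquad\gamma_0:=\tfrac19\,\delta\min\{\chi,\alpha\}.$$

If $\xi\ge\frac12$, then $v\ge16\delta$ and $\xi\le1/(32\delta\eta)\le\delta^{-2}$. Hence
$$4\delta\log(1+\xi)\le\min\{8\delta L,\,4\delta\xi\}=\tfrac18\min\{\eta,v\}.$$
By Lemma 3.7(a), $E(\mu)\le-\frac18\min\{\eta,v\}\le-2\delta\le-\gamma_0$.

Since also $-\log q\ge\gamma_0$, letting $\ell\to\infty$ in (2.2) gives
$$N_*\le\frac1{\gamma_0}\lesssim\frac1{\delta\chi}+\chi\eta\kappa\le2\sqrt{\frac{\eta\kappa}\delta}+2\eta^2\kappa\lesssim\sqrt{\kappa L}+\delta^2L^2\kappa.$$
Finally, $L\lesssim\log\kappa$ because $\delta^2\kappa\ge1$. □

Call a schedule with share $\delta>0$ *spread* if at least one third of its letters $\mathsf H$ are immediately preceded, in the cyclic order, by at least $\lfloor1/(2\delta)\rfloor$ letters $\mathsf T$. Every regular schedule is spread.

**Theorem 3.2.** *Let $\kappa\ge2$, and let $w$ have share $\delta>0$. Then $N(w,\kappa)\lesssim\sqrt\kappa+\delta\kappa$. Moreover, $N(w,\kappa)\asymp\sqrt\kappa+\delta\kappa$ in each of the following cases:*

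(a) *$w$ is spread;*

(b) *$w$ is arbitrary, and the supremum defining $N(w,\kappa)$ is restricted to $\tau\ge1$.*

**Proof.** The upper bound is Lemma 3.6. For the lower bound, (3.6) and Lemma 3.4 allow us to assume $\delta\sqrt\kappa\ge100$ and (3.11). By (3.8), it is then enough to show $\alpha\lesssim1/(\delta^2\kappa)$. In case (b) this follows from $\alpha\le2\beta$.

In case (a), Theorem 3.1 covers $\delta>\frac12$. Otherwise $j=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$, so $1-q^j\ge1-e^{-1/16}\ge\frac1{17}$. Suppose that in (3.5) state $k$ follows $j$ letters $\mathsf T$ and is followed by $\mathsf H$. Then $r_k\ge(1-q^j)s_{k-j}$, and so
$$s_{k+1}\ge(1+\alpha t/17)s_{k-j}.$$
These blocks of half-steps are disjoint. Hence $F(t)\ge\frac\delta3\log(1+\alpha t/17)$. At $t=t_0$ this gives $\alpha\le17e^{12}/t_0\lesssim1/(\delta^2\kappa)$. □

Thus improving on $\sqrt\kappa+\delta\kappa$ by more than a constant factor needs both an uneven order and $\tau<1$. For small shares the leading constant can be found exactly.

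**Theorem 3.3.** *Let $\kappa\to\infty$ and $0<\delta=o(\sqrt{\log\kappa/\kappa})$. Let $\gamma_*$ be the positive root of $\gamma_*(\gamma_*+\delta\log5)=4/\kappa$. Then*
$$N_*(\delta,\kappa)\sim\frac1{\gamma_*}=\frac{\delta\kappa\log5+\sqrt{\delta^2\kappa^2\log^25+16\kappa}}8.$$

**Proof.** Note that $1/\gamma_*\asymp\sqrt\kappa+\delta\kappa$ and $\delta^2=o(\gamma_*)$.

*Upper bound.* Use a burst schedule with $p=1$ and
$$\eta=2\gamma_*+\delta\log5,\qquad\alpha=\beta=\frac{(1+\sqrt q)^2}{\eta\kappa}.$$
Once $\ell$ is fixed, $\alpha$ can be increased slightly by continuity. We have $\eta\to0$, and $\operatorname{tr}T\ge-2\sqrt q$ on $[1,\kappa]$. So either $\rho(T)=\sqrt q\le e^{-\gamma_*}$, or the eigenvalues of $T$ are positive. In the second case $d=1-\rho(T)\le\eta$, and (3.13) gives
$$d(\eta-d)=\eta v(1-d).\tag{3.16}$$
The right side is at least $(4-o(1))/\kappa=(1-o(1))\gamma_*(\eta-\gamma_*)$. If $d=c\gamma_*$ with $c\le1$, the left side is at most $c(2-c)\gamma_*(\eta-\gamma_*)$, because $\eta\ge2\gamma_*$. Therefore $\log\rho(T)\le-(1-o(1))\gamma_*$ uniformly on $[1,\kappa]$.

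For $v\le1$ we have $\rho(H)\le1$, so $E(\mu)\le-(1-o(1))\gamma_*$. For $v\ge1$ we have $\rho(T)=\sqrt q$ and $\rho(H)=\sqrt{q+\eta v}\le\sqrt5$, so
$$E(\mu)\le-\tfrac12(1-\delta)\eta+\tfrac12\delta\log5=-\gamma_*+\tfrac12\delta\eta=-(1-o(1))\gamma_*.$$
Since $-\log q\ge\gamma_*$, (2.2) gives $N_*\le(1+o(1))/\gamma_*$.

*Lower bound.* Suppose that for some $c>0$, along a sequence $\kappa\to\infty$, there are schedules with shares $\delta'\ge\delta$ and rates $\gamma\ge(1+c)\gamma_*$. Theorem 3.1 gives $\Psi(\delta',\kappa)=o(\sqrt{\kappa\log\kappa})$, so $\delta'$ also satisfies the hypothesis. Since $\gamma_*$ decreases with $\delta$, we may assume $\delta'=\delta$.

By (3.6), $\gamma\le(2+o(1))/\sqrt\kappa$. Hence $\delta\sqrt\kappa$ stays away from zero, and $1/\gamma=O(\delta\kappa)$. We reach a contradiction in four steps.

*Step 1: $\delta\alpha=o(\gamma)$ and $\eta=O(\delta)$.* If $X\ge\delta^{-1/2}$ along a subsequence, then $\eta\gtrsim\delta\log\kappa$ by (3.9). Then (3.10) gives
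$$\gamma\lesssim\frac1{\sqrt{\kappa\log\kappa}}+\frac1{\delta\kappa\log\kappa}=o\Big(\frac1{\delta\kappa}\Big),$$
which is impossible. So eventually $X<\delta^{-1/2}$, and (3.9) gives
$$\delta\alpha=\frac{\delta X}{\eta\kappa}\le\frac{2X}{\kappa\log(1+X)}\le\frac{2(1+X)}\kappa=o(\gamma).$$
Now (3.8) gives $\gamma=O(\beta)=O(1/(\eta\kappa))$, whence $\eta=O(\delta)$.

*Step 2: the top of the spectrum.* Put $S=\eta\beta\kappa\le\min\{36,X\}$. By (3.4) and (3.6) at $t=\kappa^2$, we have $(1-\delta)\log(S\kappa)\le\log(4\kappa)+o(1)$, and $\delta\log\kappa\to0$. Also $-\log q=\eta+O(\delta^2)=\eta+o(\gamma)$. With (3.9), these facts give
$$S\le4+o(1),\qquad\eta-\gamma\ge(1-o(1))\gamma+\delta\log(1+S).\tag{3.17}$$

*Step 3: the bottom of the spectrum.* We claim that
$$\gamma(\eta-\gamma)\le(1+o(1))\,\eta\beta.\tag{3.18}$$
Fix $\varepsilon\in(0,1)$. If $\eta\le4(1+2\varepsilon)\beta$, then $\gamma(\eta-\gamma)\le\eta^2/4\le(1+2\varepsilon)\eta\beta$.

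Otherwise consider the disc $|\mu|\le1+\varepsilon$. There $\zeta=\beta\mu/\eta$ satisfies $4|\zeta|\le(1+\varepsilon)/(1+2\varepsilon)<1$. The eigenvalues of $T$ have equal moduli only if $\operatorname{tr}T\in[-2\sqrt q,2\sqrt q]$. This would require $\eta\beta\mu\ge(1-\sqrt q)^2\ge\eta^2/4$. Hence $\varphi_T=\log\rho(T)$ is harmonic near the disc.

The matrix
$$\frac{T-I}\eta=\begin{pmatrix}-1-\eta\zeta&1\\-\zeta&0\end{pmatrix}$$
is bounded, and for large $\kappa$ its discriminant $(1+\eta\zeta)^2-4\zeta$ stays away from zero. So $T$ has an eigenbasis with condition number $O_\varepsilon(1)$. Since $\|H-T\|_2=O(\alpha)$ and $\rho(T)\ge\sqrt q$, estimating $W$ in this basis gives $\varphi\le\varphi_T+c_\varepsilon\delta\alpha$ on the disc.

The subharmonic function $\psi=\varphi-\varphi_T-c_\varepsilon\delta\alpha$ is therefore nonpositive, and $\psi(0)=-c_\varepsilon\delta\alpha$. Lemma 3.1(c), with the slit $[1,1+\varepsilon]$, gives a point $\mu_1$ of the slit with $\psi(\mu_1)\ge-O_\varepsilon(\delta\alpha)$. Put $d=1-\rho(T(\mu_1))$. Since $\varphi(\mu_1)\le-\gamma$, Step 1 gives $\gamma\le(1+o(1))d$.

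The number $d$ is the smaller root of (3.16). It lies in $(0,\eta/2)$, because $\eta\beta\mu_1<\eta^2/4$. With $\gamma'=\min\{\gamma,d\}$, we get
$$\gamma(\eta-\gamma)\le(1+o(1))\gamma'(\eta-\gamma')\le(1+o(1))\,d(\eta-d)\le(1+\varepsilon+o(1))\,\eta\beta.$$
As $\varepsilon$ was arbitrary, (3.18) holds.

*Step 4.* By (3.17) and (3.18),
$$\gamma\big(\gamma+\delta\log(1+S)\big)\le(1+o(1))S/\kappa.$$
Multiply by $4/S$. Both $1/S$ and $\log(1+S)/S$ decrease with $S$, and $S\le4+o(1)$. So $\gamma(\gamma+\delta\log5)\le(4+o(1))/\kappa$, which contradicts $\gamma\ge(1+c)\gamma_*$. □

## 4. Examples

The values in this section are derived from the theorems, and no machine experiments are reported.

**Example 4.1.** For $p=2$, (3.14) gives the characteristic polynomial
$$\lambda^2-\big[1+q^2-\eta\mu(\alpha+(1+q)\beta)\big]\lambda+q(q+\eta\alpha\mu).$$
With $\theta=1$ this agrees with equation (3.1) of [10]. By Theorem 3.2, the optimally tuned PAHSS-PTS method has $N\asymp\kappa$. Its triangular half-step used alone is GSOR, for which $N\sim\sqrt\kappa/2$ by [3].

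**Example 4.2.** For $\delta=\kappa^{-1/2}$, Theorem 3.3 gives
$$N_*\sim\tfrac18\Big(\log5+\sqrt{\log^25+16}\Big)\sqrt\kappa\approx0.74\sqrt\kappa.$$
Thus one Hermitian half-step in every $\sqrt\kappa$ asymptotically raises the count by about 48% over GSOR, even in the best order.

**Example 4.3.** Table 1 lists the four regimes of Theorems 3.1 and 3.2 for large $\kappa$.

Table 1. Order of magnitude of the optimally tuned number of half-steps

| Share $\delta$ | Regular schedule | Best schedule |
|---|---|---|
| $\delta\le\kappa^{-1/2}$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| $\kappa^{-1/2}\le\delta\le(\log\kappa/\kappa)^{1/2}$ | $\delta\kappa$ | $\delta\kappa$ |
| $(\log\kappa/\kappa)^{1/2}\le\delta\le\kappa^{-1/4}(\log\kappa)^{-3/4}$ | $\delta\kappa$ | $\sqrt{\kappa\log\kappa}$ |
| $\kappa^{-1/4}(\log\kappa)^{-3/4}\le\delta\le1$ | $\delta\kappa$ | $\delta^2\log^2(e/\delta)\,\kappa$ |

At the end of the third regime, reordering and retuning save a factor of order $\kappa^{1/4}(\log\kappa)^{-5/4}$. For a small fixed $\delta$ and large $\kappa$, (3.15) gives $p=2$. An order-optimal schedule then runs the method of [10] for a while, runs the triangular half-step alone for a longer while, and repeats.

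## 5. Conclusions

For fixed positive parameters and a prescribed share of Hermitian half-steps, we have found the best and the worst tuned rates over all orders, up to absolute constants. Regular alternation needs $\kappa^{1/2+o(1)}$ half-steps exactly when $\delta\le\kappa^{-1/2+o(1)}$. The best order does so exactly when $\delta\le\kappa^{-1/4+o(1)}$. By (3.6), no mixture beats optimal GSOR in the worst case.

The constants in Theorems 3.1 and 3.2 are large, and we have not tried to reduce them. A burst amplifies some error components before the triangular half-steps remove them, so the effect of rounding errors needs separate study. The leading constants in the last two rows of Table 1 also remain open.
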